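# Bounding the Cost of Action Transfer via Mutual Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Action transfer solves a new task using only the actions that were optimal in an earlier one. Sherstov and Stone (2005) proved that this restriction lowers the value of a state by at most $\Delta\cdot\sqrt2\gamma/(1-\gamma)$, where $\Delta$ is the dissimilarity of the tasks and $\gamma$ is the discount factor. This paper gives a simpler proof of their theorem, with the same constant and in the same generality. We take two states of the same class, one from each task, let each play the other's optimal action, and add the two resulting inequalities. The proof needs no lemma and uses nothing about MDPs beyond the Bellman equation. It also shows that Euclidean distance can be replaced by a sharper measure, the span. A small example shows that the constant is optimal.

## Introduction

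A reinforcement learner with many actions can save effort by discarding those it did not need in the past. *Action transfer* (Sherstov & Stone 2005) does so by solving an *auxiliary* task and keeping, for the *primary* task, only the actions of the optimal policy found. The main theorem about this method bounds the resulting loss by the dissimilarity of the two tasks.

The original proof has two stages. A lemma first bounds the effect of the restriction on a single Bellman backup. It trades the reward gap between two actions for a gap between their outcome distributions, then applies the Cauchy–Schwarz inequality and a bound on the diameter of the probability simplex. A second argument converts this one-step estimate into a bound on values.

We reach the bound directly, through a quantity that the original proof does not use: the value of an auxiliary state. The loss at a primary state is the drop from its unrestricted value to this auxiliary value, plus the drop from the auxiliary value to its restricted value. Each drop is bounded by playing *one* action in *two* states of the same class. The rewards then cancel, and what remains is an average.

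This paper contributes: (i) a proof of the theorem that consists of one subtraction, made twice, and one addition; and (ii) two by-products, a sharper bound and an example attaining both bounds.

## Preliminaries

We consider Markov decision processes (MDPs) with bounded rewards and discount factor $0\le\gamma<1$. The state and action sets may be infinite. The *value* of a state under a policy is the expected discounted sum of rewards from that state. Given a nonempty set $\mathcal B$ of permitted actions, the *optimal value* of a state is the supremum of its values over policies that use only $\mathcal B$. A policy is *optimal* if it attains this supremum at every state. All value functions are bounded, because the rewards are.

## A Model of Related Tasks

The definitions in this section are due to Sherstov and Stone. They separate the dynamics that all tasks share from the layout of a particular task.

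**Definition 1** *A* domain *consists of a set $\mathcal A$ of actions, a set $\mathcal C$ of classes and a finite set $\mathcal O$ of outcomes, together with a reward $r(c,a)\in\mathbb R$ and a probability vector $\mathbf t(c,a)\in\mathbb R^{\mathcal O}$ for each class $c$ and action $a$.*

**Definition 2** *A* task *in this domain consists of a state set $\mathcal S$, a class $\kappa(s)$ for each state $s$, and a successor $\eta(s,o)\in\mathcal S$ for each state $s$ and outcome $o$.*

Playing $a$ at $s$ earns $r(\kappa(s),a)$, draws an outcome $o$ from $\mathbf t(\kappa(s),a)$, and leads to $\eta(s,o)$. Thus an action has the same reward and the same outcome distribution in any two states of the same class, even across tasks.

**The Bellman equation** Let $F$ be the optimal value function of a task with permitted actions $\mathcal B$. The *outcome value vector* (OVV) of $F$ at $s$ lists the values of the successors of $s$: it is $\mathbf f=(F(\eta(s,o)))_{o\in\mathcal O}$. The Bellman equation (Puterman 1994, Section 6.2) gives

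$$
F(s)\ \ge\ r(\kappa(s),a)+\gamma\,\mathbf t(\kappa(s),a)\cdot\mathbf f\qquad\text{for all }a\in\mathcal B, \tag{B}
$$

with equality when $a$ is the action of an optimal policy at $s$.

## Action Transfer: The Bound

As in the original setting, take a primary and an auxiliary task in one domain, each having an optimal policy for the full action set $\mathcal A$. Fix such a policy for the auxiliary task. The actions it uses form the *transferred action set* $\tilde{\mathcal A}^*$. Three optimal value functions are involved:

| Function | Task | Permitted actions | OVV |
|---|---|---|---|
| $V$ | primary | $\mathcal A$ | $\mathbf v(s)$ |
| $Y$ | auxiliary | $\mathcal A$ | $\mathbf y(x)$ |
| $W$ | primary | $\tilde{\mathcal A}^*$ | $\mathbf w(s)$ |

Throughout, $s$ is a primary state, $x$ is an auxiliary state, and $x\sim s$ means that they have the same class.

**Definition 3** *The* dissimilarity *of the two tasks is*

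$$
\Delta=\sup_s\ \inf_{x\sim s}\ \|\mathbf v(s)-\mathbf y(x)\|_2 .
$$

This is Sherstov and Stone's $\Delta(U,\tilde U)$, indexed by states, except that we do not require the extrema to be attained. We assume $\Delta<\infty$, since otherwise there is no bound to prove.

**Theorem 1** (Sherstov & Stone 2005) *Every state $s$ of the primary task satisfies*

$$
V(s)-W(s)\ \le\ \Delta\cdot\frac{\sqrt2\,\gamma}{1-\gamma}.
$$

The proof, given in full after the references, rests on *mutual imitation*. Let $x\sim s$. State $x$ can imitate $s$ because all actions are permitted in the auxiliary task, and this bounds $V(s)-Y(x)$. State $s$ can imitate $x$ even after the restriction because the optimal action of $x$ was transferred, and this bounds $Y(x)-W(s)$. The sum of the two differences is the loss.

## Sharpness of the Bound

**A finer dissimilarity** The Euclidean norm enters the proof only at the end, to bound the difference between two coordinates of a vector. The largest such difference is the *span*, $\operatorname{sp}(\mathbf z)=\max_o z_o-\min_o z_o$. Omitting that last estimate gives a stronger statement.

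**Theorem 2** *Let $\Delta_{\rm sp}=\sup_s\inf_{x\sim s}\operatorname{sp}(\mathbf v(s)-\mathbf y(x))$. Then $\Delta_{\rm sp}\le\sqrt2\,\Delta$, and every primary state $s$ satisfies $V(s)-W(s)\le\Delta_{\rm sp}\cdot\gamma/(1-\gamma)$.*

In particular, transfer loses nothing if every primary OVV agrees, up to an additive constant, with an auxiliary OVV of the same class.

**Optimality of the constants** Neither theorem holds with a smaller constant, and the gap between the two bounds can be arbitrarily large.

**Proposition 1** *For every $\gamma\in(0,1)$ and $K\in\mathbb R$, there is a finite instance of action transfer with loss $2\gamma/(1-\gamma)$, $\Delta_{\rm sp}=2$ and $\Delta=\sqrt{2+2K^2}$. It attains the bound of Theorem 2 for every $K$, and the bound of Theorem 1 for $K=0$.*

## Related Work

The only earlier proof of Theorem 1 that we know of is the original one (Sherstov & Stone 2005). We keep three of its ideas: matching states of the same class, borrowing the auxiliary state's optimal action, and finishing with an inequality $\delta\le\epsilon+\gamma\delta$ for the worst loss $\delta$. We dispense with its lemma on backups of arbitrary vectors, its comparison of the rewards and outcome distributions of different actions, and its separate propagation stage. The span bound is not stated in that paper, although it could also be obtained by sharpening the lemma's Cauchy–Schwarz step.

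The two-stage pattern is standard. Singh and Yee (1994) bound the loss of a policy that is greedy for an approximate value function by estimating a reward gap and then examining the state of worst loss. Zhou and Mannor (2025, Lemma 4.2) bound the loss from a restricted action set by the worst one-step regret divided by $1-\gamma$, using the performance difference lemma (Kakade & Langford 2002). Their result could replace the second stage of the original proof, but the first stage would still be needed.

The ingredients of our argument also have precedents. Castro and Precup (2010) transfer the optimal action of a nearby source state and control the error by comparing values across the two tasks, with nearness measured by a bisimulation metric. Our imitation step is a discounted instance of the inequality $\max(f(\mathbf u)-f(\mathbf u'))\le\max(\mathbf u-\mathbf u')$ for monotone maps $f$ that commute with adding constants. Gaubert and Gunawardena (2004, Section 2.2) state this inequality, credit it to Gunawardena and Keane, and relate it to the span. The span is itself a classical tool in dynamic programming (Puterman 1994, Section 6.6). Our contribution is the observation that two uses of this step, one on each side of $Y(x)$, prove the whole theorem.

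## Conclusion

This paper derives the suboptimality bound for action transfer from the fact that two states of the same class can each play the other's optimal action. The argument explains the factor $\sqrt2$ as the price of measuring a span with a Euclidean norm, and Proposition 1 shows that this price cannot be lowered.

## References

Castro, P. S., and Precup, D. 2010. Using bisimulation for policy transfer in MDPs. In *Proc. 24th AAAI Conference on Artificial Intelligence (AAAI-10)*.

Gaubert, S., and Gunawardena, J. 2004. The Perron–Frobenius theorem for homogeneous, monotone functions. *Transactions of the American Mathematical Society* 356(12):4931–4950.

Kakade, S., and Langford, J. 2002. Approximately optimal approximate reinforcement learning. In *Proc. 19th International Conference on Machine Learning (ICML-02)*.

Puterman, M. L. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. New York: Wiley.

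Sherstov, A. A., and Stone, P. 2005. Improving action selection in MDP's via knowledge transfer. In *Proc. 20th National Conference on Artificial Intelligence (AAAI-05)*.

Singh, S. P., and Yee, R. C. 1994. An upper bound on the loss from approximate optimal-value functions. *Machine Learning* 16(3):227–233.

Zhou, Q., and Mannor, S. 2025. Representative action selection for large action space: From bandits to MDPs. arXiv:2511.22104.

## Proof of Theorem 1

Let $\delta=\sup_s\{V(s)-W(s)\}$, which is finite. Take any $s$ and $x$ of the same class $c$, and write $\mathbf v,\mathbf y,\mathbf w$ for $\mathbf v(s),\mathbf y(x),\mathbf w(s)$.

For the optimal action $a\in\mathcal A$ of $s$, (B) is an equality for $V(s)$ and a lower bound for $Y(x)$. Subtract. The rewards cancel, and an average is at most its largest term, so for some outcome $i$,

$$
V(s)-Y(x)\ \le\ \gamma\,\mathbf t(c,a)\cdot(\mathbf v-\mathbf y)\ \le\ \gamma\,(v_i-y_i).
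$$

The optimal action $b$ of $x$ lies in $\tilde{\mathcal A}^*$, so for $b$, (B) is an equality for $Y(x)$ and a lower bound for $W(s)$. Hence, for some outcome $j$,

$$
Y(x)-W(s)\ \le\ \gamma\,\mathbf t(c,b)\cdot(\mathbf y-\mathbf w)\ \le\ \gamma\,(y_j-w_j).
$$

Add the two lines, use $w_j\ge v_j-\delta$, and put $\mathbf z=\mathbf v-\mathbf y$:

$$
V(s)-W(s)\ \le\ \gamma\,(z_i-z_j)+\gamma\delta\ \le\ \sqrt2\,\gamma\,\|\mathbf z\|_2+\gamma\delta. \tag{1}
$$

The last step is trivial if $i=j$, and otherwise follows from $(z_i-z_j)^2\le2(z_i^2+z_j^2)$. Taking the infimum over $x\sim s$ and then the supremum over $s$ gives $\delta\le\sqrt2\gamma\Delta+\gamma\delta$, which is the theorem. □

## Proofs of the Sharpness Results

**Proof of Theorem 2:** The last step of (1) is valid for any vector and any two of its coordinates, so $\operatorname{sp}(\mathbf z)\le\sqrt2\|\mathbf z\|_2$ and $\Delta_{\rm sp}\le\sqrt2\Delta$. The first step of (1) gives $V(s)-W(s)\le\gamma\operatorname{sp}(\mathbf z)+\gamma\delta$. The same infimum and supremum now yield $\delta\le\gamma\Delta_{\rm sp}+\gamma\delta$. □

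**Proof of Proposition 1:** Take actions $a,b$, outcomes $1,2$ and classes $c_0,c_1,c_2$. In every class, $a$ always produces outcome 1 and $b$ always produces outcome 2. Set $r(c_0,a)=0$ and $r(c_0,b)=-2\gamma$. Both actions earn $(1-\gamma)(K-1)$ in class $c_1$ and $(1-\gamma)(K+1)$ in class $c_2$.

The auxiliary task has states $x_0,x_1,x_2$ of classes $c_0,c_1,c_2$. Outcome $o$ leads from $x_0$ to $x_o$, and $x_1,x_2$ are absorbing. Thus $\mathbf y(x_0)=(K-1,K+1)$, and both actions are worth $\gamma(K-1)$ at $x_0$. Always playing $b$ is therefore optimal, and this policy gives $\tilde{\mathcal A}^*=\{b\}$.

The primary task has a single state $s$, of class $c_0$, to which both outcomes return. Then $V(s)=0$, $\mathbf v(s)=(0,0)$ and $W(s)=-2\gamma/(1-\gamma)$. The only auxiliary state of class $c_0$ is $x_0$, so $\Delta_{\rm sp}=2$ and $\Delta=\sqrt{2+2K^2}$. □

The ties in this example are inessential. Adding $\epsilon>0$ to every reward of $b$ makes the auxiliary optimal policy unique, and the loss and both dissimilarities tend to the stated values as $\epsilon\to0$.
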